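# No Deterministic Choice of Metric Accelerates Han's Minimax Method in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Han's method minimizes the maximum of $m$ smooth functions by a line search along the solution of a quadratic program, whose matrix is left to the user. We ask how much the best choice of these matrices can gain for convex functions with Hessians bounded by $L$ and an initial level set of radius $R$. For $m=1$ a suitable choice gives an error of order $LR^2/N^2$ after $N$ iterations, up to logarithms. We show that the gain disappears when the numbers of functions and variables may grow with $N$. For every deterministic rule that computes positive definite matrices from values and derivatives at the iterates, some problem has error at least $cLR^2/N$. A constant matrix already attains this order. The bound holds for Han's stepsize procedure with $O(N^2)$ functions and variables, and for Armijo backtracking and exact line search with $O(N)$. For strongly convex functions with condition number $\kappa$, and problems of unrestricted size, the best such rule needs $\Theta(\kappa)$ iterations to halve the error.

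## 1. Introduction

We consider the minimization of

$$\gamma(x)=\max_{i=1,\ldots,m} f_i(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where the $f_i$ are convex and twice continuously differentiable.

Han [5] carried variable metric methods over to this problem. His search direction solves a quadratic program containing a positive definite matrix $B_k$. His convergence theory treats all uniformly positive definite and bounded matrices alike, but he recommends updating them for efficiency. This suggests a question: *how fast can the method be made by choosing the matrices as well as possible?*

For a single function every descent direction comes from some matrix, and this freedom is enough to accelerate the method. We prove that for a maximum of many functions it improves the worst case by at most a constant factor. The matrices may be arbitrarily ill conditioned. They may depend in any deterministic way on the values and derivatives of all the $f_i$ at all past iterates. The hard problems are smooth, strongly convex and nondegenerate, and their size is polynomial in the number of iterations.

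Throughout, $\|\cdot\|$ is the Euclidean norm, $f'(x)$ is a row vector, and $a_+=\max\{a,0\}$. We write $x^*$ for a minimizer of $\gamma$, and put $\gamma^*=\gamma(x^*)$ and $\Delta_k=\gamma(x^k)-\gamma^*$.

## 2. The Method

Given $x^k$ and a symmetric positive definite matrix $B_k$, let $(p^k,\delta_k)$ solve

$$\min_{p,\delta}\ \tfrac12p^TB_kp+\delta\qquad\text{s.t.}\quad f_i(x^k)+f_i'(x^k)p\le\delta,\quad i=1,\ldots,m. \tag{2.1}$$

The next point is $x^{k+1}=x^k+\alpha_kp^k$; if $p^k=0$ we set $x^{k+1}=x^k$. By [5, Lemma 3.2],

$$\delta_k-\gamma(x^k)\le-(p^k)^TB_kp^k. \tag{2.2}$$

Put $\theta(\beta)=\gamma(x^k+\beta p^k)$ and fix $\omega\in(0,\frac12)$. A trial stepsize $\beta$ is *accepted* if

$$\theta(\beta)\le\theta(0)+\omega\beta\lambda_k, \tag{2.3}$$

and *rejected* otherwise. We treat three stepsize procedures.

**(H)** *Han's procedure.* Here $\lambda_k=-(p^k)^TB_kp^k$, and $\alpha_k$ is the first accepted term of the sequence

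$$\beta_0=1,\qquad \beta_{j+1}=\max\Big\{0.1\beta_j,\ \frac{\lambda_k\beta_j^2}{2(\lambda_k\beta_j+\theta(0)-\theta(\beta_j))}\Big\}. \tag{2.4}$$

**(A)** *Armijo backtracking.* Here $\lambda_k$ is either side of (2.2), and $\alpha_k$ is the first accepted term of $1,\tau,\tau^2,\ldots$, where $\tau\in(\omega,1)$ is fixed.

**(E)** *Exact line search.* The stepsize minimizes $\theta$ on $[0,\infty)$.

Procedures (H) and (A) terminate because $\theta'(0)\le\lambda_k<0$.

A *rule* is a deterministic map that produces $B_k$ from $x^0,\ldots,x^k$ and from the values and derivatives of all the $f_i$ at these points. Derivatives of any order may be used. The rule may also know the total number $N$ of iterations and the constants of the problem class. It is not given function values at rejected trial points, although it can read the stepsizes from the iterates. This definition includes all positive definite quasi-Newton updates, with any scaling or memory, and the Hessian of the Lagrangian.

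Let $\mathcal P(L,R)$ be the class of problems, of any size $(m,n)$, such that $0\preceq f_i''\preceq LI$ everywhere and the set $\{x:\gamma(x)\le\gamma(x^0)\}$ lies within distance $R$ of $x^0$.

To place the question, we compare the method with its relatives. With a constant multiple of the identity, (2.1) is the subproblem of Pshenichnyi's method of linearizations [11], now also called the prox-linear method [4]. Its error is $O(LR^2/N)$. Nesterov [9, Section 2.3] solves the same subproblem at extrapolated points and obtains the order $N^{-2}$ for every $m$; see also [4]. That order is optimal among first-order methods already for $m=1$ [3, 8]. To our knowledge, it was also the best lower bound available for Han's method with arbitrary first-order updates. A stronger bound must use the line search, since Nesterov's method shows that $N$ linearizations contain enough information.

Other lower bounds that exclude acceleration concern methods whose coefficients are prescribed in advance [1]. Our rules are fully adaptive. The mechanism below is related to the Maratos effect [7], in which a nonsmooth merit function rejects good steps. That effect is usually studied near a solution and for accurate Hessian approximations [12, 13]. Here it delays the whole run for every choice of matrices. We build the problem while the method runs, as in the resisting oracles of [8]. Prescribing a function along the iterates is also the technique of the slow examples in [2].

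## 3. Rates of Convergence

We begin with the standard estimate for a constant matrix, which serves as the benchmark.

**Theorem 3.1:** Let $B_k=LI$, and use (H), (A) or (E). On $\mathcal P(L,R)$ we have $\Delta_N\le 8LR^2/(N+2)$ for $N\ge1$. If also $f_i''\succeq(L/\kappa)I$ for all $i$, then $\Delta_{k+1}\le(1-\frac1{4\kappa})\Delta_k$.

**Proof:** We have $\theta(1)\le\delta_k+\frac L2\|p^k\|^2$. By (2.2), $\theta(1)-\theta(0)\le\frac12(\delta_k-\gamma(x^k))$, so (H) and (A) accept the unit step. In all three cases, the optimality of $p^k$ and the convexity of the $f_i$ give

$$\gamma(x^{k+1})\le\delta_k+\tfrac L2\|p^k\|^2\le\gamma(w)+\tfrac L2\|w-x^k\|^2\quad\text{for all }w.$$

Taking $w=x^k+s(x^*-x^k)$ with $s\in[0,1]$, we obtain

$$\Delta_{k+1}\le(1-s)\Delta_k+\tfrac L2s^2\|x^k-x^*\|^2 .$$

The first claim follows by induction, with $s=2/(k+2)$ and $\|x^k-x^*\|\le2R$. For the second, use $\frac L2\|x^k-x^*\|^2\le\kappa\Delta_k$ and $s=1/(2\kappa)$. ■

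For one function the matrices can do much better. The next proof adapts the accelerated method with line searches of [10]. A similar inexact search along the momentum direction is used in [6].

**Theorem 3.2:** Let $m=1$. There is a rule, depending on $L$ and $N$ and using only first derivatives, such that

$$\Delta_N\le 80K^2LR^2/N^2\quad\text{on }\mathcal P(L,R).$$

Here $K=2$ for (E). For (H) and (A), $K=O(\log 2N)$, with a constant depending only on $\omega$ and $\tau$.

**Proof:** Write $f=\gamma$. Any $p$ with $f'(x)p<0$ can be made the search direction. Indeed, with $q=-f'(x)^T$, the matrix $B=I-pp^T/p^Tp+qq^T/q^Tp$ is positive definite and satisfies $Bp=q$. In this case $\lambda=f'(x)p$.

The rule works in cycles. It keeps the current iterate $x$, a vector $z$ and a number $A$, starting from $x=z=x^0$ and $A=0$. Put $\varepsilon=1/(4N)$. In each cycle, let $a>0$ solve $La^2=A+a=:A^+$, and put $w=(Ax+az)/A^+$. We first move, as described below, to an iterate $y$ satisfying

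$$-f'(y)(w-y)\le\varepsilon L\|w-x\|^2. \tag{3.1}$$

With $g=f'(y)^T$, one iteration with $B=LI$ then gives a point $x^+$ with $f(x^+)\le f(y)-\|g\|^2/(2L)$. We set $z^+=z-ag$.

By convexity,

$$Af(x)+af(x^*)\ge A^+\big(f(y)+g^T(w-y)\big)+ag^T(x^*-z).$$

Hence $P=A(f(x)-\gamma^*)+\frac12\|z-x^*\|^2$ satisfies

$$P^+\le P-A^+g^T(w-y)\le P+\varepsilon\|z-x\|^2\le P+4\varepsilon(P+2R^2).$$

Initially $P\le R^2/2$, so $P\le5R^2$ after $j\le N$ cycles. Also $A\ge j^2/(4L)$, so the error is then at most $20LR^2/j^2$. If each cycle takes at most $K$ iterations, the theorem follows by taking $j=\lfloor N/K\rfloor$. When $N<K$ it follows from $\Delta_0\le LR^2/2$.

It remains to reach (3.1). Start from $y=x$ and, as long as (3.1) fails, iterate with direction $w-y$. Under (E) one iteration suffices.

For (H) and (A), put $\varphi(s)=f(x+s(w-x))/(L\|w-x\|^2)$, so that $0\le\varphi''\le1$. The iterates move to the right in $[0,1]$, and (3.1) fails at $s$ exactly when $-(1-s)\varphi'(s)>\varepsilon$. An accepted unit step ends the process. This happens at once if $\varphi'(0)\le-1$, so assume $-1<\varphi'(0)<0$.

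Let $s^*$ be the largest point of $[0,1]$ with $\varphi'(s^*)\le0$, and put $\Pi(s)=|\varphi'(s)|(s^*-s)$. Then $\Pi(0)\le1$. Wherever (3.1) fails we have $s<s^*$ and $\Pi(s)>\varepsilon^2$. This is clear if $s^*=1$, and otherwise follows from $|\varphi'(s)|\le s^*-s$.

Let $s<s'$ be consecutive iterates at which (3.1) fails, and let $r$ be the last rejected point in the search from $s$. Put $(\tau_0,\tau_1)=(0.1,\frac12)$ for (H), and $\tau_0=\tau_1=\tau$ for (A).

If $r>s^*$, then $s^*-s'\le(1-\tau_0)(s^*-s)$. If $r\le s^*$, then $\varphi(r)\le\varphi(s)$, and so $s'-s\ge\tau_1(r-s)$; for (H) this follows from (2.4). Moreover,

$$|\varphi'(s')|(s'-s)\le\varphi(s)-\varphi(s')\le\varphi(s)-\varphi(r)<\omega|\varphi'(s)|(r-s).$$

In both cases $\Pi(s')\le\rho\,\Pi(s)$, where $\rho=\max\{1-\tau_0,\omega/\tau_1\}<1$. We may therefore take $K=2+2\log(4N)/\log(1/\rho)$. ■

We now construct the problems on which no rule can do this. Let $Y=\{y\in\mathbb R^m:\sum_i y_i=0\}$, and identify $\mathbb R\times Y$ isometrically with $\mathbb R^m$. Write $x=(t,y)$, $e=(1,0)$ and $x^0=0$. For positive constants $\sigma$ and $G$, let

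$$f_i(x)=\frac\sigma2\|x-e\|^2+Gy_i+c_i(t),\qquad i=1,\ldots,m. \tag{3.2}$$

Each $c_i$ is continuously differentiable and vanishes for $t\le0$. Its second derivative, called the *curvature* of the index $i$, is a step function with values in $\{0,\frac12,1\}$. Averaging over $i$ gives

$$\gamma(x)\ge\frac\sigma2\|x-e\|^2\ge\gamma(x^0)-\sigma t. \tag{3.3}$$

Thus advancing a distance $d$ in $t$ makes only a decrease $\sigma d$ available. We shall force the line search to use up a decrease of order $d^2$. Only a few functions need curvature at each iteration, so their average remains almost unchanged and the solution remains far away.

The $c_i$ are determined during the run. At the start of an iteration they have been fixed on $(-\infty,T]$, and all iterates so far satisfy $t\le T$. Initially $T=0$. The rule receives the true values and gradients, the Hessians $\sigma I$, and zero for all higher derivatives. A final smoothing will make all these data correct.

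For (H) only, we also keep a set of *marked* indices, initially empty. An index has curvature $0$ until it is marked. If it is marked in an iteration that starts with the value $T$, its curvature must be at least $\frac12$ on all of $(T,\infty)$.

A *continuation* is any extension of the $c_i$ to $\mathbb R$ that obeys these conventions. We say that an iteration from $x$ is *settled with advance* $d\ge0$ if the $c_i$ have been fixed up to $T+d$ and the following holds. For every continuation, the procedure tries the same stepsizes and returns the same point $x^+$, whose first coordinate is at most $T+d$. We then replace $T$ by $T+d$.

Let $x=(t,y)$ be the current point and $p=(p_t,p_y)$ the direction. If $p_t\le0$, the search stays where the functions are already fixed, and the iteration is settled with advance $0$. In the next three proofs we therefore assume $p_t>0$, and we parametrize the search by $u=\beta p_t$. Put

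$$u_T=T-t,\qquad z(u)=(u-u_T)_+,\qquad\Theta(u)=\gamma(x+\beta p)-\gamma(x).$$

Let $F_i(u)$ be the value of $f_i(x+\beta p)-\gamma(x)$ when $c_i$ is extended affinely beyond $T$, and put $F=\max_iF_i$. Both $F$ and $\Theta$ are convex and vanish at $0$. Every continuation satisfies

$$F\le\Theta\le F+z^2/2. \tag{3.4}$$

For (H) and (A), put $\mu=-\lambda/p_t>0$. Then $F'(0)\le-\mu$, and the test (2.3) reads $\Theta(u)\le-\omega\mu u$.

**Lemma 3.3:** Under (E), an iteration can be settled with an advance $d$ such that $\gamma(x)-\gamma(x^+)\ge d^2/2$. At most two indices have nonzero curvature on $(T,T+d]$.

**Proof:** Let $u^*$ be the unique minimizer of $F+z^2/2$ on $[0,\infty)$, and put $d=z(u^*)$. If $d=0$, the values and derivatives of the individual functions at $u^*$ do not depend on the continuation. Hence $u^*$ also minimizes $\Theta$.

Suppose $d>0$. Among the indices attaining $F(u^*)$ there are $i$ and $j$, possibly equal, with

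$$F_i'(u^*)+d\le0\le F_j'(u^*)+d.$$

Give them curvature $1$ on $(T,T+d]$, and give all others curvature $0$. In every continuation they attain $\Theta(u^*)=F(u^*)+d^2/2$ with the displayed derivatives. Thus $u^*$ minimizes $\Theta$, uniquely since $\sigma>0$.

The function $F+z^2/2$ decreases on $[0,u^*]$ and is strongly convex with modulus $1$ on $[u_T,\infty)$. Its minimum is therefore at most $-d^2/2$. ■

Backtracking does not locate a minimizer, and a rule could try to make the accepted step pass the test only narrowly. We prevent this by placing the curvature just beyond the accepted point.

**Lemma 3.4:** Under (A), an iteration can be settled with an advance $d$ such that $\gamma(x)-\gamma(x^+)\ge\tau^2(1-\tau)^2d^2/2$. At most one index has nonzero curvature on $(T,T+d]$.

**Proof:** Let $a$ be the first of $p_t,\tau p_t,\tau^2p_t,\ldots$ that satisfies

$$F(a)+\tfrac12(1-\tau)^2z(a)^2\le-\omega\mu a. \tag{3.5}$$

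It exists because $F'(0)\le-\mu$ and $z(u)\le u$. Put $u'=\max\{a,u_T\}$. If $a=p_t$, set $s=0$. Otherwise set

$$r=a/\tau,\qquad s=\min\Big\{(r-u')_+,\ \sqrt{2(-F(r))_+}\Big\}.$$

Let $d=z(a)+s$. If $s>0$, give one index attaining $F(r)$ curvature $1$ for $u'<u\le u'+s$. All other curvatures on $(T,T+d]$ are $0$. Then $\Theta(a)=F(a)$, so $a$ passes the test.

If $a<p_t$, then $\Theta(r)\ge F(r)+s^2/2$. When $s$ is the second term in the minimum, this is nonnegative. When $s$ is the first term, $s\ge(1-\tau)z(r)$, and the failure of (3.5) at $r$ gives $\Theta(r)>-\omega\mu r$. In both cases $r$ is rejected. So are all earlier trials, since $\Theta(u)/u$ is nondecreasing. The iteration is thus settled.

Let $D=-F(a)$ be the decrease. By (3.5), $D\ge(1-\tau)^2z(a)^2/2$. If $s>0$, convexity gives $D\ge-\tau F(r)\ge\tau s^2/2$. Therefore

$$d\le\sqrt{2D}\Big(\frac1{1-\tau}+\frac1\tau\Big)=\frac{\sqrt{2D}}{\tau(1-\tau)}.\qquad ■$$

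Han's procedure needs more care. Through the interpolation in (2.4), the stepsize can reveal function values at rejected points. The marked indices ensure that this happens only at distances comparable to the accepted step.

**Lemma 3.5:** Under (H), an iteration can be settled with an advance $d$ such that $\gamma(x)-\gamma(x^+)\ge\omega d^2/6400$. The number of newly marked indices is at most

$$W=1+\big\lceil\log20/\log(2-2\omega)\big\rceil .$$

**Proof:** By (2.4), a rejected point $u$ is followed by

$$u\cdot\max\Big\{0.1,\ \frac{\mu u}{2(\mu u+\Theta(u))}\Big\}. \tag{3.6}$$

This is less than $u/(2-2\omega)$, and it equals $u/10$ whenever $\Theta(u)\ge4\mu u$.

Put $H=F+z^2/4$. This is the function obtained by giving every index curvature $\frac12$ beyond $T$. Let $\bar u$ be the first of $p_t,p_t/10,p_t/100,\ldots$ with $H(\bar u)<4\mu\bar u$, and put $d=z(\bar u)$.

If $\bar u<p_t$, mark an index attaining $F(10\bar u)$. Every continuation then satisfies $\Theta(10\bar u)\ge H(10\bar u)\ge40\mu\bar u$. By convexity, $\Theta(u)\ge4\mu u$ for all $u\ge10\bar u$. Hence the procedure reaches $\bar u$ by repeated division by ten.

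On $(T,T+d]$ we shall give all marked indices a common curvature $\chi\in\{\frac12,1\}$, and the others curvature $0$. This fixes $\Theta$ on $[0,\bar u]$ and settles the iteration. If $d=0$ there is nothing more to prove. Otherwise we distinguish three cases.

*Case 1: $\mu\bar u\ge d^2/32$.* We first show that

$$0<r\le\bar u\ \text{ and }\ H(r)>-\omega\mu r\quad\Longrightarrow\quad r>\bar u/20. \tag{3.7}$$

Write $F_i+z^2/4=\ell_i+b_i$, where $\ell_i$ is the tangent line at $0$. We have $\ell_i(0)\le0$, and (2.1) and (2.2) give $\ell_i(p_t)\le-\mu p_t$. With $\Lambda=\bar u/r$, it follows that

$$\ell_i(r)\le-\mu r,\qquad \ell_i(\bar u)\ge\Lambda\ell_i(r).$$

By the marking convention, each curvature entering $H$ is first $0$ and afterwards stays in $\{\frac12,1\}$. The quadratic term of (3.2) adds a positive constant to $b_i''$. Hence $b_i''(v')\ge b_i''(v)/2$ for $v'\ge v$. From $b_i(u)=u^2\int_0^1(1-s)b_i''(su)\,ds$ we obtain

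$$b_i(\bar u)\ge\tfrac12\Lambda^2b_i(r).$$

Choose $i$ attaining $H(r)$. Since $H(r)>-\mu r/2$, we have $b_i(r)>\mu r/2$. If $\Lambda\ge20$, then

$$H(\bar u)\ge\Lambda\big[H(r)+(\Lambda/2-1)b_i(r)\big]>\Lambda\mu r\big[-\tfrac12+\tfrac92\big]=4\mu\bar u.$$

This contradicts the choice of $\bar u$ and proves (3.7).

Take $\chi=\frac12$. Run the procedure on $H$, starting from $\bar u$, and mark a maximizing index at each rejected point. By (3.6) and (3.7) there are at most $W-1$ such points. Now $\Theta=H$ at these points and $\Theta\le H$ on $[0,\bar u]$, so the true search follows the same course. By (3.7), its accepted point exceeds $\bar u/200$. The decrease is at least $\omega\mu\bar u/200\ge\omega d^2/6400$.

*Case 2: $\mu\bar u<d^2/32$ and $H(\bar u)\le-d^2/8$.* Take $\chi=\frac12$. Then $\Theta(\bar u)\le-d^2/8<-\omega\mu\bar u$. So $\bar u$ is accepted, with decrease at least $d^2/8$.

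*Case 3: $\mu\bar u<d^2/32$ and $H(\bar u)>-d^2/8$.* Take $\chi=1$, and mark an index attaining $F(\bar u)$. Then

$$\Theta(\bar u)=H(\bar u)+d^2/4>d^2/8>4\mu\bar u,$$

so the next trial is $\bar u/10$. On the other hand, $F(\bar u)<4\mu\bar u-d^2/4<-d^2/8$. Using convexity, (3.4) and $z(\bar u/10)\le d/10$, we find

$$\Theta(\bar u/10)\le-\frac{d^2}{80}+\frac{d^2}{200}=-\frac{3d^2}{400}<-\frac{\omega\mu\bar u}{10}.$$

This trial is accepted, with decrease at least $3d^2/400$. ■

Let $\nu$ be the constant in the relevant lemma:

$$\nu=\tfrac12\ \text{ for (E)},\qquad \nu=\tfrac12\tau^2(1-\tau)^2\ \text{ for (A)},\qquad \nu=\omega/6400\ \text{ for (H)}.$$

We can now prove the main result.

**Theorem 3.6:** Fix one of (H), (A) and (E), numbers $L,R>0$, an integer $N\ge1$, and a rule. There is a problem in $\mathcal P(L,R)$, with $C^\infty$ functions satisfying

$$\frac{\nu L}{18N}\,I\preceq f_i''\preceq LI,$$

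on which

$$\Delta_N\ge\frac{\nu LR^2}{432\,N}\qquad\text{and}\qquad\Delta_N\ge\frac{\Delta_0}2 .$$

Its size is $n=m=\lceil24N/\nu\rceil$ for (A) and (E), and $n=m=\lceil36WN^2/\nu\rceil$ for (H). At its solution the gradients of the $f_i$ are affinely independent, and all $m$ Lagrange multipliers are positive.

**Proof:** Rescaling the variables and the function values turns a rule into a rule and does not affect the stepsize procedures. We may therefore take $L=3$ and $R=2$. Put $S=\frac13$ for (A) and (E), and $S=WN/2$ for (H). In (3.2), choose

$$\sigma=\frac{\nu}{6N},\qquad G=\sqrt{3S},\qquad m=\lceil12S/\sigma\rceil .$$

Settle $N$ iterations by the appropriate lemma. Let $d_0,\ldots,d_{N-1}$ be the advances, so that the final value of $T$ is their sum. By the Cauchy–Schwarz inequality and (3.3),

$$\frac{\nu T^2}{N}\le\nu\sum_kd_k^2\le\gamma(x^0)-\gamma(x^N)\le\sigma T.$$

Hence $T\le\frac16$. Since $\gamma(x^0)=\sigma/2$, we get

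$$\gamma(x^N)\ge\sigma/3. \tag{3.8}$$

Beyond $T$, give the marked indices curvature $\frac12$ and all others curvature $0$. Then

$$0\le c_i(1)\le\tfrac12,\qquad\sum_ic_i(1)\le S. \tag{3.9}$$

For (H), the second inequality holds because at most $WN$ indices are marked. For (A) and (E), it holds because $\sum_ic_i(1)\le\sum_i\int c_i''\le2T$.

We next smooth the functions. Let $Z$ be the finite set consisting of $0$, $1$, all jump points of the curvatures, and the first coordinates of all iterates and trial points. Choose a $C^\infty$ function $\psi$ with compact support in $(0,1)$, symmetric about $\frac12$, such that $0\le\psi\le2$ and $\int\psi=1$. Between consecutive points $a<b$ of $Z$, multiply the constant $c_i''$ by $\psi((t-a)/(b-a))$. Beyond the last point of $Z$, set $c_i''=0$.

This preserves the integral and the first moment of $c_i''$ on each interval $(a,b)$. Thus $c_i$ and $c_i'$ are unchanged on $Z$. The new $c_i$ is $C^\infty$, satisfies $0\le c_i''\le2$, and is affine near every point of $Z$. All the data given to the rule are now correct.

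Under (H) and (A), all tested values are unchanged. Under (E), the values and gradients at each iterate are unchanged, so it is still the unique minimizer of its search. The method therefore produces the same iterates on the smooth problem, and (3.3), (3.8) and (3.9) remain valid. We have $\sigma I\preceq f_i''\preceq3I$. By (3.3), the initial level set lies in the unit ball about $e$, so the problem belongs to $\mathcal P(3,2)$.

To estimate $\gamma^*$, let $\bar c$ be the mean of the numbers $c_i(1)$, and put $y_i=(\bar c-c_i(1))/G$. Then $y\in Y$, and (3.9) gives $\|y\|^2\le\sum_ic_i(1)^2/G^2\le\frac16$. Consequently

$$\gamma^*\le\gamma(1,y)=\frac\sigma2\|y\|^2+\bar c\le\frac\sigma{12}+\frac Sm\le\frac\sigma6 .$$

Together with (3.8), this gives $\Delta_N\ge\sigma/6=\nu LR^2/(432N)$. It also gives $\Delta_0-\Delta_N\le\sigma/6\le\Delta_N$.

Finally, the $y$-components of the gradients are the vertices of a simplex, so the gradients are affinely independent. At the solution $(t^*,y^*)$, the multipliers $v_i$ satisfy $\sigma y_i^*+G(v_i-1/m)=0$. If some $v_i$ were zero, then $m\le13S/\sigma$ would give

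$$\gamma^*\ge Gy_i^*=\frac{3S}{\sigma m}\ge\frac3{13}>\frac\sigma6,$$

which is impossible. ■

Combining the three theorems answers the question of the introduction.

**Corollary 3.7:** Fix one of (H), (A) and (E), and leave $m$ and $n$ unrestricted.

(a) For every $N\ge1$,

$$\frac{\nu LR^2}{432\,N}\le\inf_{\text{rules}}\ \sup_{\mathcal P(L,R)}\Delta_N\le\frac{8LR^2}{N+2}.$$

(b) Consider the problems with $(L/\kappa)I\preceq f_i''\preceq LI$ and $\Delta_0>0$. The least $N$ for which some rule guarantees $\Delta_N<\Delta_0/2$ satisfies

$$\nu\kappa/18<N\le\lceil3\kappa\rceil .$$

If only $m=1$ is admitted, this number is $O(\sqrt\kappa)$ for (E) and $O(\sqrt\kappa\log2\kappa)$ for (H) and (A).

**Proof:** Part (a) and the two bounds in (b) follow from Theorems 3.1 and 3.6. For the last claim, strong convexity allows us to take $R^2=8\kappa\Delta_0/L$ in Theorem 3.2. This gives $\Delta_N\le640K^2\kappa\Delta_0/N^2$. ■

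## 4. Conclusions

For one convex function, a suitable metric accelerates Han's method. For a maximum of many functions, under each of the three line searches, no deterministic rule improves the worst-case order of the constant metric. Nesterov's method, which uses the same quadratic program, keeps its faster rate on the same class.

Lemmas 3.3 and 3.4 do not use the fact that the direction solves (2.1). The lower bound for (E) therefore covers every deterministic choice of directions from the same information. The bound for (A) covers every such choice of descent directions and of slopes with $\theta'(0)\le\lambda_k<0$.

For (A) and (E), the hard problems become easy when the line search is removed. With $B_k=\sigma I$, one full step leads from $x^0$ to $e$. The $c_i$ are affine for $t\ge\frac16$, and (3.3) together with $\gamma^*\le\sigma/6$ places the solution in the interior of that region. A second full step therefore solves the problem exactly.

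Our proof does not cover randomized rules, rules that read function values at rejected points, or classes with a prescribed Lipschitz constant for the Hessians. For (H) it also uses gradients of size about $LR\sqrt N$, whereas for (A) and (E) they are $O(LR)$ on the level set. The best rate for a fixed number $m\ge2$ of functions remains open.

## References

[1] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms", Proceedings of the 33rd International Conference on Machine Learning (2016).

[2] C. Cartis, N.I.M. Gould and Ph.L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems", SIAM J. Optimization 20 (2010) pp. 2833-2852.

[3] Y. Drori, "The exact information-based complexity of smooth convex minimization", J. Complexity 39 (2017) pp. 1-16.

[4] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps", Mathematical Programming 178 (2019) pp. 503-558.

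[5] S.P. Han, "Variable metric methods for minimizing a class of nondifferentiable functions", Technical Report TR77-322, Cornell University (1977); Mathematical Programming 20 (1981) pp. 1-13.

[6] O. Hinder, A. Sidford and N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond", Proceedings of the 33rd Conference on Learning Theory (2020).

[7] N. Maratos, Exact penalty function algorithms for finite dimensional and control optimization problems (Ph.D. thesis, University of London, 1978).

[8] A.S. Nemirovsky and D.B. Yudin, Problem complexity and method efficiency in optimization (Wiley, New York, 1983).

[9] Yu. Nesterov, Introductory lectures on convex optimization (Kluwer, Boston, 2004).

[10] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, "Primal-dual accelerated gradient methods with small-dimensional relaxation oracle", Optimization Methods and Software 36 (2021) pp. 773-810.

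[11] E.J. Wiest and E. Polak, "On the linear convergence of the Pshenichnyi method of linearizations", Memorandum UCB/ERL M89/55, University of California, Berkeley (1989).

[12] Y. Yuan, "An example of only linear convergence of trust region algorithms for non-smooth optimization", IMA J. Numerical Analysis 4 (1984) pp. 327-335.

[13] J.L. Zhou and A.L. Tits, "Nonmonotone line search for minimax problems", J. Optimization Theory Appl. 76 (1993) pp. 455-476.
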